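\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{A short derivation of the best linear oracle estimator in nonparametric regression with correlated data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note we consider series estimation of a regression function that is observed in continuous time with Markovian errors. Dette, Schorning and Konstantinou determined the signed measures defining the best linear oracle estimator in this model, and we give a simpler proof of their theorem. We replace each signed measure by a weighted tail function, after which the mean squared error is minimized by completing a square. The argument rests on Fubini's theorem and the fundamental theorem of calculus. It covers all three cases of the theorem and also yields the minimal risk and the set of all minimizers.
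\end{abstract}

\section{Introduction}\label{sec1}

Linear estimation from the trajectory of a stochastic process is a classical subject of statistics [see \citet{gren}, \citet{parzen} or the monograph of \citet{naether}]. We consider the model
\begin{equation}\label{model}
Y_t=f(t)+\varepsilon_t,\qquad t\in[0,1],
\end{equation}
where the errors have a known covariance kernel $K$, and estimators of the form $\int Y_t\,\xi(dt)$ with a signed measure $\xi$. For Markovian errors, \citet[Theorem 3.1]{dsk} found the measure that estimates a Fourier coefficient $\theta_j$ of $f$ with the smallest mean squared error, bias being permitted. This is the main theorem of their paper, and their estimators and designs for finite samples are built on it.

The usual approach to such results is to write down a candidate $\zeta$ and to verify the Wiener--Hopf equation
\begin{equation}\label{wh}
\int K(s,t)\,\zeta(ds)=f(t),\qquad t\in[0,1].
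\end{equation}
\citet{dsk} derive an optimality condition from convexity and directional derivatives. They check it by two integration-by-parts calculations, one for $\int f\,d\zeta$ and one for \eqref{wh}, where the integral has to be split at the diagonal. The details are given for the first of three cases. The same measure $\zeta$ appears in best linear unbiased estimation [see \citet[Theorem 2.3]{dpza} and \citet[Proposition 2.2]{dpzb}], so the first case could also be treated by shrinking that estimator. This only moves the work to the unbiased problem, which is solved by a transformation to Brownian motion or again through \eqref{wh}. The shortest verification of \eqref{wh} known to us, given by \citet[Theorem 2.2]{wcs} for a weighted Brownian motion, also splits the integral and integrates by parts.

The proof given here needs no optimality condition, no integral equation and no time change. We describe every measure $\xi$ by a weighted tail function $T$. In a suitable $L^2$-space the mean squared error then reads
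\[
\|T\|^2+(\langle h,T\rangle-\theta_j)^2
\]
with a fixed function $h$, and this expression is minimal at $T=\theta_jh/(1+\|h\|^2)$. The atoms and the density of the optimal measure come from the jumps and the derivative of $h$.

The ingredients are classical. Our factorization of the kernel is the covariance form of the representation of \citet{doob}, and \citet[Section 2.2]{dk} use it to describe the associated reproducing kernel Hilbert space. For Brownian motion it is textbook material [see, for example, \citet{lif}]. The Hilbert space view of linear estimation goes back to \citet{parzen}. Related $L^2$-formulas for discretization errors were obtained from It\^o's isometry by \citet{dkz} and \citet[Proposition 4.1]{dsk}. Our contribution is to apply the factorization directly to the criterion, for all competing measures at once, which removes the verification.

Section \ref{sec2} introduces the problem and the notation. In Section \ref{sec3} we state the theorem and discuss its assumptions, and the proofs are given in Section \ref{sec4}.

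\section{Linear oracles for series estimation}\label{sec2}

Let the error process in \eqref{model} be centered and Gaussian with a triangular covariance kernel, that is,
\begin{equation}\label{kernel}
K(s,t)=K(t,s)=u(s)v(t)\qquad\text{for } s\le t .
\end{equation}
As in \citet{dsk}, the function $v$ has no zero in $[0,1]$, and $q=u/v$ is continuous and strictly increasing on $[0,1]$ and positive on $(0,1)$. Signed measures are finite Borel measures on $[0,1]$, $\delta_x$ is the unit mass at $x$, and a dot denotes a derivative.

Let $\theta_j=\int_0^1f(t)\varphi_j(t)\,dt$ be the coefficients of $f$ in an orthonormal basis $\{\varphi_j: j\in\mathbb N\}$ of $L^2([0,1])$. The estimator $\int Y_t\,\xi(dt)$ of $\theta_j$ has mean squared error
\begin{equation}\label{crit}
\Psi_j(\xi)=\iint K(s,t)\,\xi(ds)\,\xi(dt)+\Big(\int f\,d\xi-\theta_j\Big)^2 .
\end{equation}
A linear series estimator has the form $\hat f=\sum_j\hat\theta_j\varphi_j$, where $\hat\theta_j=\int Y_t\,\xi_j(dt)$ and $\sum_j\mathbb E[\hat\theta_j^2]<\infty$. Its mean integrated squared error is $\sum_j\Psi_j(\xi_j)$, so the problem is to minimize \eqref{crit} for each $j$. The solution depends on $f$ and is therefore called an oracle.

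We need two further objects. The first is the measure $\nu$ on $[0,1]$ with distribution function $q$, and the second is the weighted tail of a signed measure $\xi$:
\begin{equation}\label{tail}
\nu([0,t])=q(t),\qquad\qquad T_\xi(r)=\int_{[r,1]}v\,d\xi\qquad(t,r\in[0,1]).
\end{equation}
Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and the norm of $L^2(\nu)$.

\section{Optimal signed measures in the continuous time model}\label{sec3}

The following result is Theorem 3.1 of \citet{dsk}, supplemented by the minimal value and a precise statement on uniqueness.

\begin{theorem}\label{main}
Let $f$, $u$ and $v$ be twice differentiable and put $g=f/v$. For every $j\in\mathbb N$ the minimum of $\Psi_j$ over all signed measures is attained at
\begin{equation}\label{opt}
\xi_j^*=\frac{\theta_j}{1+c}\,\zeta,\qquad \zeta(dt)=P_0\,\delta_0(dt)+P_1\,\delta_1(dt)+p(t)\,dt,
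\end{equation}
where $c$, $P_0$, $P_1$ and $p$ are defined as follows.
\begin{enumerate}
\item[(A)] If $u(0)\ne0$, then
\begin{align*}
c&=\int_0^1\frac{\dot g^2(t)}{\dot q(t)}\,dt+\frac{g^2(0)}{q(0)}, &
P_0&=-\frac{q(0)}{v(0)\dot q(0)}\,\frac{d}{dt}\Big[\frac{f(t)}{u(t)}\Big]\Big|_{t=0},\\
P_1&=\frac{q(1)\dot g(1)}{u(1)\dot q(1)}, &
p(t)&=-\frac1{v(t)}\,\frac{d}{dt}\Big[\frac{\dot g(t)}{\dot q(t)}\Big].
\end{align*}
\item[(B)] If $u(0)=0$ and $f(0)=0$, then $c=\int_0^1\dot g^2(t)/\dot q(t)\,dt$ and $P_0=0$, while $P_1$ and $p$ are as in (A).
\item[(C)] If $u(0)=0$ and $f(0)\ne0$, then $c=P_1=0$, $p=0$ and $P_0=1/f(0)$.
\end{enumerate}
The minimal value is $\theta_j^2/(1+c)$ in cases (A) and (B), and $0$ in case (C). The minimizer is unique, except that in case (B) any multiple of $\delta_0$ may be added.
\end{theorem}

Like the original, this statement presupposes that \eqref{opt} defines a signed measure. In cases (A) and (B) this means that $p$ is integrable and that $\dot q\neq0$ where one divides by it, namely on $(0,1]$ and, in case (A), also at $0$. We assume nothing more. In particular, the second derivatives need not be continuous.

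The estimators $\hat\theta_j^*=\int Y_t\,\xi^*_j(dt)$ equal $\theta_j$ times a fixed square integrable random variable, so they define a linear series estimator. Summing the minimal values with Parseval's identity gives its risk.

\begin{corollary}
In the situation of Theorem \ref{main}, $\sum_j\hat\theta_j^*\varphi_j$ has the smallest mean integrated squared error of all linear series estimators. This error equals $(1+c)^{-1}\int_0^1f^2(t)\,dt$ in cases (A) and (B), and it vanishes in case (C).
\end{corollary}

\begin{remark}{\rm
The measure $\zeta$ does not have to be guessed. In cases (A) and (B) its tail $T_\zeta$ is the solution $h$ of
\begin{equation}\label{rep}
f(t)=v(t)\int_{[0,t]}h\,d\nu,\qquad t\in[0,1],
\end{equation}
which is found by one differentiation. One then reads off $v(0)P_0=h(0)-h(0+)$, $v(1)P_1=h(1)$ and $vp=-\dot h$.
}\end{remark}

The same argument settles what happens if \eqref{opt} fails to define a signed measure. The next result is a supplement and is not used in the proof of Theorem \ref{main}.

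\begin{proposition}\label{exist}
Let $f$, $u$ and $v$ be continuous, let $\theta_j\ne0$, and consider case (A) or (B). Then $\Psi_j$ has a minimizer if and only if \eqref{rep} holds for some function $h$ of bounded variation. If so, $h$ can be chosen left-continuous, and the conclusions of Theorem \ref{main} hold with $c=\|h\|^2$ and the measure $\zeta$ defined by $T_\zeta=h$.
\end{proposition}

\begin{example}{\rm
Neither of the two conditions named after Theorem \ref{main} can be omitted. Let $\theta_j\neq0$.
\begin{itemize}
\item[(1)] For Brownian motion, $u(t)=t$ and $v(t)=1$, consider the twice differentiable function $f(t)=\int_0^ts^2\sin(s^{-2})\,ds$. A left-continuous solution of \eqref{rep} equals $t^2\sin(t^{-2})$ on $(0,1]$, and this function has unbounded variation. Hence $p$ is not integrable, and by Proposition \ref{exist} no minimizer exists.
\item[(2)] Let $u(t)=1+(t-\frac12)^3$, $v(t)=1$ and $f(t)=|t-\frac12|^3$, so that $\dot q(\frac12)=0$. Here $h=-1$ on $(0,\frac12]$ and $h=1$ on $(\frac12,1]$. The unique minimizer has an atom at $\frac12$ and is not of the form \eqref{opt}.
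\end{itemize}
}\end{example}

\section{Technical details}\label{sec4}

Fubini's theorem is applied only to bounded functions and finite measures. The fundamental theorem of calculus is used in the following form: if $F$ is differentiable at every point of $[x,y]$ and $\dot F$ is integrable, then $\int_x^y\dot F(t)\,dt=F(y)-F(x)$ [see \citet[Theorem 7.21]{rudin}].

\bigskip
\noindent{\bf Proof of Theorem \ref{main}}\quad
By \eqref{kernel} and \eqref{tail} we have $K(s,t)=v(s)v(t)\,\nu(\{r: r\le s,\ r\le t\})$. Integrating over $s$ and $t$ first, we obtain for every signed measure $\xi$
\begin{equation}\label{var}
\iint K(s,t)\,\xi(ds)\,\xi(dt)=\|T_\xi\|^2 .
\end{equation}

\noindent{\it Cases (A) and (B).} The definition of $\zeta$ says that
\[
v(1)P_1=\frac{\dot g(1)}{\dot q(1)},\qquad
vp=-\frac{d}{dt}\Big[\frac{\dot g}{\dot q}\Big],\qquad\text{and in case (A)}\quad
v(0)P_0=\frac{g(0)}{q(0)}-\frac{\dot g(0)}{\dot q(0)},
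\]
the last by the quotient rule for $f/u=g/q$. Adding up these masses from the right shows that $h=T_\zeta$ satisfies
\[
h\dot q=\dot g\quad\text{on }(0,1],\qquad h(0)q(0)=g(0),
\]
where in case (B) the second equation reads $0=0$. Since $\nu(dt)=q(0)\delta_0(dt)+\dot q(t)\,dt$, it follows that $\|h\|^2=c$ and $f(t)=v(t)\int_{[0,t]}h\,d\nu$. Fubini's theorem now gives
\begin{equation}\label{mean}
\int f\,d\xi=\langle h,T_\xi\rangle .
\end{equation}
Put $a=\theta_j/(1+c)$ and write an arbitrary signed measure as $\xi_j^*+\eta$. Its tail is $ah+T_\eta$, and $ac-\theta_j=-a$. By \eqref{var} and \eqref{mean},
\begin{equation}\label{square}
\Psi_j(\xi_j^*+\eta)=\|ah+T_\eta\|^2+\big(\langle h,T_\eta\rangle-a\big)^2
=\frac{\theta_j^2}{1+c}+\|T_\eta\|^2+\langle h,T_\eta\rangle^2,
\end{equation}
because the mixed terms cancel. This is minimal at $\eta=0$.

\medskip
\noindent{\it Case (C).} By \eqref{var} we have $\Psi_j\ge0$. At $\xi_j^*=\theta_j\delta_0/f(0)$ both terms of \eqref{crit} vanish, since $K(0,0)=0$.

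\medskip
\noindent{\it Uniqueness.} By \eqref{square} and \eqref{mean}, or in case (C) because $\|T_{\xi_j^*}\|=0$ and $\int f\,d\xi_j^*=\theta_j$, adding $\eta$ to $\xi_j^*$ increases $\Psi_j$ by $\|T_\eta\|^2+(\int f\,d\eta)^2$. The function $T_\eta$ is left-continuous, and $\nu$ gives positive mass to every interval of positive length. Thus $\|T_\eta\|=0$ forces $T_\eta=0$ on $(0,1]$, which means $\eta=b\delta_0$ for some $b\in\mathbb R$, as $v$ has no zero. For this $\eta$ the increase is $b^2\{q(0)v^2(0)+f^2(0)\}$, and it vanishes exactly if $b=0$ or case (B) holds. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Proposition \ref{exist}}\quad
Suppose that \eqref{rep} holds with $h$ of bounded variation. Changing $h$ at countably many points of $(0,1]$, which form a $\nu$-null set, makes it left-continuous. Then $h(r)=\mu([r,1])$ for a unique signed measure $\mu$, and $d\zeta=d\mu/v$ gives $T_\zeta=h$. The identities \eqref{var}--\eqref{square} and the uniqueness argument require only $T_\zeta=h$, \eqref{rep} and $c=\|h\|^2$, so they remain valid.

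Conversely, let $\xi$ be a minimizer and put $d=\theta_j-\int f\,d\xi$. For fixed $t$, the quadratic polynomial
\[
x\mapsto\Psi_j(\xi+x\delta_t)=\|T_\xi+xv(t)\mathbf 1_{[0,t]}\|^2+(xf(t)-d)^2
\]
is minimal at $x=0$, and therefore
\begin{equation}\label{nec}
v(t)\int_{[0,t]}T_\xi\,d\nu=d\cdot f(t),\qquad t\in[0,1].
\end{equation}
If $d=0$, integrating \eqref{nec} with respect to $\xi$ gives $\|T_\xi\|=0$. As above, $\xi=b\delta_0$ with $b^2q(0)=0$. In case (A) this means $b=0$, and in case (B) we have $f(0)=0$. Either way $\int f\,d\xi=0$, so $d=\theta_j\ne0$, a contradiction. Hence $d\neq0$, and $h=T_\xi/d$ is a function of bounded variation satisfying \eqref{rep}. \hfill$\Box$

\end{document}
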